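\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\UF}{\mathrm{U}_1}
\newcommand{\FU}{\mathrm{FU}_1}
\newcommand{\DL}{\mathcal{DL}_{\mathrm{FU}_1}}
\newcommand{\DLR}{\mathcal{DLR}_{\mathit{reg}}}
\newcommand{\DLRz}{\mathcal{DLR}_{\mathit{reg}}^0}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{On $\DL$ and $\DLR$:\\ a short proof of Kuusisto's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The description logic $\DL$ is a variable-free form of the fully uniform
one-dimensional fragment of first-order logic. Kuusisto showed that $\DLR$
without Kleene star and number restrictions embeds into $\DL$, when the
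built-in relations $\top_n$ are available to both logics, and that restoring
the star, or the number restrictions for any one bound $k\geq 1$, makes the two
incomparable. We give a short proof that uses only the semantics of the two
description logics. The embedding is direct, and a path placed beside a clique
rules out the star and the number restrictions together. A variant of the
argument covers the stronger logic $\UF$.
\end{abstract}

\section{Introduction}

The uniform one-dimensional fragment $\UF$ carries two-variable logic over to
relations of higher arity. Hella and Kuusisto \cite{HK} introduced it without
equality. Kiero\'nski and Kuusisto added equality, proved the finite model
property and $\mathrm{NEXPTIME}$-completeness \cite{KK14}, and later designed an
Ehrenfeucht--Fra\"iss\'e game for the logic \cite{KK15}.

The article \cite{Ku} connects this line of work with description logics. It
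singles out a fragment $\FU$ of $\UF$, presents it as a description logic $\DL$,
and compares the latter with the logic $\DLR$ of Calvanese, De Giacomo and
Lenzerini \cite{CDL}. The outcome \cite[Theorems 8 and 9]{Ku} is that the
fragment $\DLRz$, which lacks Kleene star and number restrictions, embeds into
$\DL$ and is \emph{maximal} in this respect: adding the star, or the number
restrictions for a single bound $k\geq1$, gives a logic incomparable with $\DL$.
In this comparison the built-in relations $\top_n$ of $\DLR$ count as atomic
roles of $\DL$, and the vocabulary has an atomic concept and a binary role. This
is the result we reprove, as Theorems \ref{embed} and \ref{maximal}. Related
polyadic logics have since been studied in \cite{IK,Ja}, but we know of no later
proof.

Both halves of the original proof pass through first-order logic. For the
embedding, concepts are normalized and translated into first-order formulae,
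quantifiers are moved to reach $\FU$, and the equivalence of $\FU$ with $\DL$
leads back to concepts. For maximality, the star is excluded by the first-order
undefinability of reachability. Number restrictions are excluded by the game of
\cite{KK15}, with a separate appeal to the finite model property for $k=1$.

Our proof needs none of these results. For the embedding we note that every
$\DLRz$-role is a finite union of \emph{boxes}, a box being a $\DL$-role with a
concept attached to each coordinate. For maximality we put a long path, marked
at one end, beside a clique. An induction of a few lines shows that a given
$\DL$-concept cannot tell the far end of the path from a vertex of the clique.
The star tells them apart, and so does counting, so one argument disposes of
both. The graphs are finite, and hence the result over finite interpretations
comes at no extra cost.

The ingredients have familiar sources. Unions of boxes are a form of the
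disjunctive normal forms used in \cite{LSW,HK,Ku}. Composition and union are
removed, as in \cite{Ku}, by standard identities of dynamic logic
(cf.\ \cite{FL}). Cliques are used against counting already in \cite{Ku}, and
long paths belong to the usual stock of locality and pebble arguments
\cite{Li}. What we add is the direct translation and the common counterexample
with its elementary analysis.

Section \ref{main} contains the whole proof. Section \ref{fo}, on which it does
not depend, treats the first-order side of \cite{Ku}. There the same
construction shows that even $\UF$ defines neither number restrictions with
$k\geq1$ nor the existence of a triangle. For completeness we also prove the
equivalence of $\FU$ and $\DL$, by the known method.

\section{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$. Fix a finite vocabulary of atomic concepts
and atomic roles, the latter of arities between $2$ and $n_{\mathit{max}}$, with
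at least one atomic concept and one binary role. For
$2\leq n\leq n_{\mathit{max}}$ there is an additional $n$-ary atomic role
$\top_n$. An \emph{interpretation} $\cI$ is a structure for these symbols, with
a nonempty domain $\Delta$, in which $\top_n$ contains every $n$-ary atomic role.
As in \cite{CDL,Ku}, $\top_n$ need not be all of $\Delta^n$. When $\cI$ is
understood, we identify a term with the set or relation it denotes.

The roles and concepts of $\DL$ are
\begin{align*}
\cS\ &::=\ R\mid\varepsilon\mid\neg\cS\mid\cS_1\cap\cS_2\mid\sigma\cS,\\
C\ &::=\ A\mid\neg C\mid C_1\sqcap C_2\mid\exists\cS.(C_1,\dots,C_m),
\end{align*}
with $R$ and $A$ atomic. The role $\varepsilon$ is the binary identity, $\neg$ is
full complementation, and $\cap,\sqcap$ are intersection. For a $k$-ary $\cS$
and a surjection $\sigma:[k]\to[m]$ with $m\geq2$,
\[\sigma\cS=\{(u_1,\dots,u_m)\mid(u_{\sigma(1)},\dots,u_{\sigma(k)})\in\cS\}.\]
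A role term with mismatched arities denotes the empty binary relation. In
$\exists\cS.(C_1,\dots,C_m)$ the role has arity $m+1$, and the concept holds at
$u$ if $(u,v_1,\dots,v_m)\in\cS$ for some $v_1\in C_1,\dots,v_m\in C_m$. We use
$\top$ and $\sqcup$ as the usual abbreviations.

The logic $\DLR$ has roles, path expressions and concepts:
\begin{align*}
\cR\ &::=\ \top_n\mid R\mid(\$i/n:C)\mid\neg\cR\mid\cR_1\cap\cR_2,\\
\cE\ &::=\ \varepsilon\mid\cR_{|\$i,\$j}\mid\cE_1\circ\cE_2\mid
  \cE_1\cup\cE_2\mid\cE^*,\\
C\ &::=\ \top_1\mid A\mid\neg C\mid C_1\sqcap C_2\mid\exists\cE.C\mid
  \exists[\$i]\cR\mid(\leq k\,[\$i]\cR).
\end{align*}
Arities and indices are required to match. The role $(\$i/n:C)$ selects the
tuples of $\top_n$ with $i$th entry in $C$, and an $n$-ary role is negated
\emph{relative to $\top_n$}. The expression $\cR_{|\$i,\$j}$ denotes
$\{(w_i,w_j)\mid\bar w\in\cR\}$, while $\circ$, $\cup$ and ${}^*$ are
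composition, union and reflexive transitive closure. We have $\top_1=\Delta$,
and $\varepsilon$, intersections, $\neg C$ and $\exists\cE.C$ are read as in
$\DL$. The concept $\exists[\$i]\cR$ is the \emph{$i$th projection}
$\{w_i\mid\bar w\in\cR\}$. Finally, $(\leq k\,[\$i]\cR)$ holds at $u$ if at most
$k$ tuples of $\cR$ have $i$th entry $u$.\footnote{This is the semantics of
\cite{CDL} and the one used in the proofs of \cite{Ku}; the clause displayed in
\cite{Ku} has a misprint.}

Omitting $\cE^*$ and all $(\leq k\,[\$i]\cR)$ gives $\DLRz$. Putting back the
star gives $\DLRz[*]$, and putting back the number restrictions for one fixed
$k$ gives $\DLRz[\leq k]$. Terms are \emph{equivalent} ($\equiv$) if they agree
in all interpretations. A logic \emph{embeds} into another if each of its
concepts has an equivalent there. Two logics are \emph{incomparable} if neither
embeds into the other.

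\section{$\DL$ and fragments of $\DLR$}\label{main}

We start with the embedding. An $n$-ary \emph{box} is an expression
$\cS[C_1,\dots,C_n]$, where $\cS$ is an $n$-ary role and the $C_i$ are concepts,
all of $\DL$. It denotes $\cS\cap(C_1\times\dots\times C_n)$.

\begin{lemma}\label{boxes}
Up to equivalence, finite unions of $n$-ary boxes are closed under the Boolean
operations, and their projections are $\DL$-concepts.
\end{lemma}

\begin{proof}
Two boxes are intersected componentwise. The complement of $\cS[C_1,\dots,C_n]$
is the union of $(\neg\cS)[\top,\dots,\top]$ and the $n$ boxes
$\cS[\top,\dots,\neg C_i,\dots,\top]$. The first claim follows by distributivity
and De Morgan's laws. Projection commutes with union, and the $i$th projection
of $\cS[C_1,\dots,C_n]$ is
\[C_i\sqcap\exists(\sigma\cS).(C_{\sigma(2)},\dots,C_{\sigma(n)}),\]
where $\sigma$ exchanges $1$ and $i$ and fixes the rest of $[n]$.
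\end{proof}

\begin{theorem}[{\cite[Theorem 8]{Ku}}]\label{embed}
$\DLRz$ embeds into $\DL$.
\end{theorem}

\begin{proof}
We show by simultaneous induction on the terms of $\DLRz$ that, up to
equivalence,
\begin{itemize}
\item[(a)] every role $\cR$ is a finite union of boxes;
\item[(b)] for every path expression $\cE$ and every $\DL$-concept $D$, the
expression $\exists\cE.D$ is a $\DL$-concept;
\item[(c)] every concept is a $\DL$-concept.
\end{itemize}
For (a), an atomic role $R$ is the box $R[\top,\dots,\top]$, and $(\$i/n:C)$ is
the box $\top_n[\top,\dots,C,\dots,\top]$ by (c). Lemma \ref{boxes} handles
$\cR_1\cap\cR_2$ and $\top_n\setminus\cR$.

For (b), we have $\exists\varepsilon.D\equiv D$ and
\[\exists(\cE_1\circ\cE_2).D\equiv\exists\cE_1.\exists\cE_2.D,\qquad
\exists(\cE_1\cup\cE_2).D\equiv\exists\cE_1.D\sqcup\exists\cE_2.D.\]
To obtain $\exists\cR_{|\$i,\$j}.D$, replace $C_j$ by $C_j\sqcap D$ in each box
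of $\cR$ and take the $i$th projection.

For (c), atoms and Boolean operators are immediate, $\exists\cE.C$ is covered by
(b), and $\exists[\$i]\cR$ by (a) and Lemma \ref{boxes}.
\end{proof}

We turn to maximality. All our graphs are finite, nonempty, undirected and
loopless. Let $n\geq1$, and let $K$ be a graph with all degrees at least two; in
this section $K$ will be a clique. Take the disjoint union of $K$ and the path
with consecutive vertices $0,1,\dots,n$. Fixing an atomic concept $A$ and a
binary role $R$, we make this graph into an interpretation $\cI(n,K)$: both $R$
and $\top_2$ denote adjacency, $A$ denotes $\{0\}$, and all other atomic
concepts and roles are empty.

An ordered pair of vertices is of one of three \emph{kinds}: its entries are
equal, adjacent, or distinct and non-adjacent. Put $P_d=\{0,\dots,d\}$ and
$W_d=\Delta\setminus P_d$. If $d+1<n$, then the graph induced on $W_d$ is
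disconnected and has no isolated vertex. Therefore
\begin{equation}\label{kinds}
\text{for each $b\in W_d$, all three kinds occur in $\{b\}\times W_d$.}
\end{equation}
The \emph{depth} of a $\DL$-concept is the nesting depth of $\exists$ in it. A
concept is \emph{constant} on a set if it holds at all of its points or at none.

\begin{lemma}\label{path}
Let $d<n$. In $\cI(n,K)$, every $\DL$-concept of depth at most $d$ is constant
on $W_d$.
\end{lemma}

\begin{proof}
Every role of arity at least three is empty or total, and membership of a pair
in a binary role depends only on the kind of the pair. Indeed, this is true of
the atomic roles and $\varepsilon$, and it survives $\neg$ and $\cap$. It
survives $\sigma$ because $\sigma$ never raises the arity, preserves being empty
or total, and can at most reverse a pair, which does not change its kind.

We now use induction on $d$. Atomic concepts are false on $W_0$, and Boolean
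operators preserve constancy. It thus suffices to show, for $d+1<n$, that
$\exists\cS.(C_1,\dots,C_m)$ is constant on $W_{d+1}$ when the $C_i$ are constant
on $W_d$. If $m\geq2$, then $\cS$ is empty or total, and the concept is constant
on all of $\Delta$. So let $m=1$ and $a,b\in W_{d+1}$, and suppose that $a$ has a
witness $v$, that is, $(a,v)\in\cS$ and $v\in C_1$.

If $v\in P_d$, then $v$ is distinct from and non-adjacent to both $a$ and $b$, so
it is a witness for $b$ too. If $v\in W_d$, then $C_1$ holds throughout $W_d$. By
\eqref{kinds} there is $v'\in W_d$ with $(b,v')$ of the same kind as $(a,v)$, and
this $v'$ is a witness for $b$.
\end{proof}

\begin{theorem}[{\cite[Theorem 9 and Proposition 2]{Ku}}]\label{maximal}
Each of the logics $\DLRz[*]$, $\DLRz[\leq k]$ with $k\geq1$, and $\DLR$ is
incomparable with $\DL$, even over finite interpretations.
\end{theorem}

\begin{proof}
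Let $k\geq1$ and let $D$ be a $\DL$-concept of depth $d$. Consider $\cI(n,K)$
with $n=d+1$ and $K$ the clique on $k+2$ vertices, and pick a vertex $c$ of $K$.
By Lemma \ref{path}, $D$ does not separate $n$ from $c$. But $n$ has one
neighbour and is connected to $0$, whereas $c$ has $k+1$ neighbours and is not.
So both
\[\exists(R_{|\$1,\$2})^*.A\qquad\text{and}\qquad(\leq k\,[\$2]R)\]
hold at $n$ and fail at $c$. Neither is equivalent to $D$.

For the other direction, let all atomic concepts and roles be empty, including
the $\top_n$ with $n\geq2$. Then every $\DLR$-role is empty. By induction, every
path expression is empty or the identity, and every $\DLR$-concept is empty or
$\Delta$, where the alternative that holds does not depend on $\Delta$. The
$\DL$-concept $\exists(\neg\varepsilon).\top$, however, is empty when
$|\Delta|=1$ and nonempty when $|\Delta|=2$.
\end{proof}

\section{Expressivity of $\UF$ and $\FU$}\label{fo}

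The proof in \cite{Ku} shows in addition that number restrictions are beyond
$\UF$. We now recover this, along with the other new theorems of that article.

Regard atomic concepts and roles as relation symbols. For a set $X$ of
variables, an \emph{$X$-atom} is a relational atom whose set of variables is
exactly $X$; it is \emph{unary} if $|X|=1$. The formulae of $\UF$ are generated
from $\top$, $\bot$, unary atoms and equalities by Boolean connectives and the
following \emph{block rule}. Suppose that $X\subseteq Y=\{x_0,\dots,x_l\}$ and
that $\psi$ is a Boolean combination of $X$-atoms and of formulae already
generated, with free variables in $Y$. Then $\exists x_1\dots\exists x_l\,\psi$
and $\exists x_0\dots\exists x_l\,\psi$ are formulae. The \emph{depth} of a
formula counts nested uses of this rule. The fragment $\FU$ is defined in the
same way, except that equality is treated like any binary relation symbol, so
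that $x=y$ may be used only as an $\{x,y\}$-atom.

Since a block may compare many variables for equality, we replace constancy on
$W_d$ by invariance under permutations of $W_d$. This is related to the use of
bijections in the game of \cite{KK15}, but the game is not needed. Assignments
$s$ below are defined on all variables.

\begin{lemma}\label{perm}
Let $K$ and $K'$ be graphs on the same vertices with all degrees at least two,
and put $\cI=\cI(n,K)$ and $\cJ=\cI(n,K')$. Let $d<n$, and let $\pi$ be a
permutation of the common domain that fixes $P_d$ pointwise. Then for all
$\UF$-formulae $\varphi$ of depth at most $d$ and all assignments $s$,
\[\cI,s\models\varphi\quad\Longleftrightarrow\quad\cJ,\pi\circ s\models\varphi.\]
\end{lemma}

\begin{proof}
We use induction on $d$. The claim holds for equalities, and it holds for unary
atoms since there are no loops and $\pi(0)=0$. It passes to Boolean
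combinations. It remains to treat a block $\varphi=\exists\bar x\,\psi$ of depth
at most $d+1$, where $d+1<n$ and $\pi$ fixes $P_{d+1}$. By symmetry, the
implication from left to right is enough. Changing $s$ on $\bar x$, we may
assume that $\cI,s\models\psi$.

With $x_0$ and $X$ as in the block rule, put $a=s(x_0)$, $b=\pi(a)$ and
$e=s(X)$. It suffices to find a permutation $\rho$ fixing $P_d$ pointwise such
that
\[\rho(a)=b,\qquad\text{and}\qquad
\text{$e$ is an edge of $\cI$ iff $\rho(e)$ is an edge of $\cJ$.}\]
Here edges are two-element sets. Such a $\rho$ preserves the truth values of the
$X$-atoms, and by induction also those of the other constituents of $\psi$.
Hence $\cJ,\rho\circ s\models\psi$. As only $x_0$ can be free in $\varphi$, this
gives $\cJ,\pi\circ s\models\varphi$.

If $|e|\neq2$, take $\rho=\pi$. The same choice works if $e$ meets $P_d$, because
the edges meeting $P_d$ are the same in both graphs and lie in $P_{d+1}$.
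Otherwise $e=\{u,v\}\subseteq W_d$ with $u\neq v$. We choose $u',v'\in W_d$ so
that $(u',v')$ has the same kind in $\cJ$ as $(u,v)$ has in $\cI$.
\begin{itemize}
\item If $a\in e$, say $a=u$, then $b\in W_d$. Put $u'=b$ and get $v'$ from
\eqref{kinds}.
\item If $a\notin e$, choose $u',v'$ in $W_d\setminus\{b\}$. This set contains
an edge of $K'$, by the degree condition. It also contains a path vertex, which
is non-adjacent to the ends of that edge.
\end{itemize}
In both cases $a\mapsto b$, $u\mapsto u'$, $v\mapsto v'$ and the identity on
$P_d$ together form a partial injection. Extend it to a permutation $\rho$.
\end{proof}

\begin{theorem}\label{uone}
Let $k\geq1$. Neither $(\leq k\,[\$2]R)$ nor $\exists(R_{|\$1,\$2})^*.A$ is
equivalent to a $\UF$-formula $\varphi(x)$, even over finite interpretations.
\end{theorem}

\begin{proof}
Let $\varphi$ have depth $d$, and take $n$, $K$ and $c$ as in the proof of
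Theorem \ref{maximal}. Lemma \ref{perm}, with $K'=K$ and with $\pi$ the
transposition of $n$ and $c$, shows that $\varphi$ does not separate $n$ from
$c$.
\end{proof}

The arity and the position in the number restriction play no part. Given an
atomic role $T$ of arity $m$ and $i\in[m]$, let $T$ and $\top_m$ consist of the
tuples that have some vertex at position $i$ and one and the same neighbour of
it at all other positions. The truth of an $X$-atom with one of these symbols
depends only on the equalities among its arguments and on whether $s(X)$ is an
edge. So the proof of Lemma \ref{perm} is unaffected, and $\UF$ cannot define
$(\leq k\,[\$i]T)$ for any $k\geq1$.

Next comes the guarded negation fragment $\mathrm{GNFO}$ \cite{BCS}. Its formulae
are built from atoms, including equalities, by $\wedge$, $\vee$, $\exists$ and
the construct $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains all
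free variables of $\varphi$.

\begin{theorem}[{\cite[Theorem 5]{Ku}}]
Each of\/ $\UF$ and $\mathrm{GNFO}$ has a sentence over one binary relation that
has no equivalent in the other, even over finite structures.
\end{theorem}

\begin{proof}
Let $K$ be the clique and $K'$ the cycle on the same four vertices. By Lemma
\ref{perm}, $\cI(d+1,K)$ and $\cI(d+1,K')$ agree on all $\UF$-sentences of depth
at most $d$. Only the former satisfies the $\mathrm{GNFO}$-sentence
$\exists x\exists y\exists z(R(x,y)\wedge R(y,z)\wedge R(z,x))$.

The other direction is due to \cite{HK}, and we use the example given in
\cite{Ku}. Let $\mathfrak{M}_m$ have $m$ elements, with $R$ the identity. For a
$\mathrm{GNFO}$-formula over $R$, the following are equivalent: it holds in
$\mathfrak{M}_1$; it holds in $\mathfrak{M}_2$ under some assignment; it holds in
$\mathfrak{M}_2$ under both constant assignments. This follows by induction,
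since in the case of $\alpha\wedge\neg\varphi$ any assignment satisfying $\alpha$
is constant on the free variables of $\varphi$. But the $\UF$-sentence
$\exists x\exists y\,\neg R(x,y)$ holds in $\mathfrak{M}_2$ and fails in
$\mathfrak{M}_1$.
\end{proof}

We close with the equivalence of $\FU$ and $\DL$. The argument is the normal
form argument of \cite{HK}, sketched for this setting in \cite{Ku}, and we claim
no novelty for it. We write $C(y)$ for the statement that $y$ belongs to the
concept $C$, and similarly for roles.

\begin{theorem}[{\cite[Theorem 7]{Ku}}]
The $\DL$-concepts and the $\FU$-formulae $\varphi(x)$ define the same
properties of elements.
\end{theorem}

\begin{proof}
For variables $y_1,\dots,y_m$, not necessarily distinct, the statement
$\cS(y_1,\dots,y_m)$ unfolds into a Boolean combination of
$\{y_1,\dots,y_m\}$-atoms and $\bot$, because a surjection $\sigma$ leaves the
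set of variables unchanged. So $\exists\cS.(C_1,\dots,C_m)$ translates
inductively into the $\FU$-formula
$\exists x_1\dots\exists x_m(\cS(x_0,\dots,x_m)\wedge\bigwedge_iC_i(x_i))$. The
other concept constructors are immediate.

Conversely, we show that every $\FU$-formula is equivalent to a Boolean
combination of statements $C(y)$. For a formula $\varphi(x)$, replacing every
variable of this combination by $x$ then yields the desired concept. A unary
atom $S(y,\dots,y)$, with $S$ an atomic role or $\varepsilon$, says that $y$
belongs to $\exists(\varepsilon\cap\sigma S).\top$, where $\sigma$ maps the
positions of $S$ onto $[2]$. Atomic concepts and Boolean connectives need no
work.

Consider a block $\exists\bar x\,\psi$, and list $X$ without repetition as
$y_1,\dots,y_m$. A non-unary $X$-atom has the form $(\sigma S)(y_1,\dots,y_m)$.
Apply the induction hypothesis to the other constituents of $\psi$, pass to
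disjunctive normal form, and distribute $\exists\bar x$ over the disjunction.
Each disjunct can be grouped into conjuncts with pairwise disjoint sets of
variables: at most one box applied to $(y_1,\dots,y_m)$, and statements $C(y)$.
These conjuncts can be quantified separately. By Lemma \ref{boxes}, a conjunct in
which $x_0$ stays free becomes a statement $D(x_0)$. Every other conjunct becomes
a sentence $\exists y\,D(y)$, which is equivalent to
$(D\sqcup\exists(\neg\varepsilon).D)(x_0)$.
\end{proof}

\end{document}
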